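# The exact exponent of convex approximation for mixed-integer recourse models with normal right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how closely an arbitrary convex function can approximate, in the supremum norm, the expected value function of a two-stage mixed-integer recourse model. The model is fixed, its recourse matrix is rational, and the recourse is complete and sufficiently expensive. Only the right-hand side is random, and it is normal with positive definite covariance matrix $\sigma^2\Sigma$. As $\sigma\to\infty$, total variation bounds give an error of order $1/\sigma$. We prove that the least possible error is $\exp(-\kappa\sigma^2+O(\log\sigma))$, where $\kappa$ is determined by the lowest frequency of finitely many periodic functions, one for each face of the dual feasible region. If all of these vanish almost everywhere, the error decays faster than every such exponential. For totally unimodular integer recourse we derive an explicit formula for $\kappa$.

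**Keywords** Stochastic programming · Integer recourse · Convex approximations · Lower bounds · Periodic functions

**Mathematics Subject Classification** 90C15 · 90C11

## 1 Introduction

Let $W$ be a rational matrix with $m$ rows, and let $\omega$ be normally distributed with mean $\mu$ and covariance matrix $\sigma^2\Sigma$, where $\Sigma$ is positive definite. We study the recourse function $Q_\sigma(z):=\mathbb E[v(\omega-z)]$, $z\in\mathbb R^m$, with
$$v(s):=\min\{qy: Wy\ge s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\}.$$
Throughout, the recourse is complete and sufficiently expensive, that is, $v$ is finite everywhere. The quantity of interest is
$$\delta(\sigma):=\inf\{\|Q_\sigma-\hat Q\|_\infty:\ \hat Q:\mathbb R^m\to\mathbb R\text{ convex}\}.$$
No error bound for a convex approximation, however it is constructed, can be smaller than $\delta(\sigma)$.

For totally unimodular (TU) integer recourse, Romeijnders, van der Vlerk and Klein Haneveld [13] bound the error of the shifted LP-relaxation by total variations of the density. For normal densities this gives $\delta(\sigma)=O(1/\sigma)$. They also show, for simple integer recourse, that no convex function has a better worst-case bound. That lower bound uses specially constructed piecewise constant densities. It leaves open how much can be gained for the normal distribution, their first example of a density with small total variation.

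In [12] the rate $O(1/\sigma)$ is extended to mixed-integer recourse, using a periodic function for each dual feasible basis. Variations of higher derivatives give tighter bounds for simple integer recourse [9]. Kryeziu [8] obtains mixed-derivative bounds under a centering condition, which may be incompatible with convexity. To our knowledge, the literature contains no matching upper and lower bounds on $\delta(\sigma)$ for general models.

In this paper we define an exponent $\kappa=\kappa(W,q,\Sigma)\in(0,\infty]$ and prove that, if it is finite,
$$\sigma^{-C}e^{-\kappa\sigma^2}\le\delta(\sigma)\le\sigma^{C}e^{-\kappa\sigma^2}\qquad(\sigma\ge\sigma_0).\tag{1}$$
The constants $C$ and $\sigma_0$ depend on the model and on $\Sigma$, and we do not estimate them.

The value of $\kappa$ cannot be read off from the periodic functions of [12, 13]. For $\Sigma=I$, the sawtooth functions of [13] suggest $\kappa=2\pi^2$. But for $v(s)=\max_i\lceil s_i\rceil^+$ the true value is $2\pi^2/m$. The reason is that those functions belong to the vertices of the dual feasible region, whereas the slowest oscillation may belong to a face of higher dimension.

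The upper bound in (1) is the harder part. At accuracy $e^{-\kappa\sigma^2}$, the behavior of $v$ matters at distances of order $\sigma^2$ from the mean. There the normal density changes by a constant factor per period, so it cannot be treated as nearly flat. Moreover, the LP value function is piecewise linear, so there is no strong convexity to absorb errors, as there is in the Gaussian smoothing results of [11].

Section 1.1 lists the facts on value functions that we need. Section 2 defines $\kappa$, and Sects. 3 and 4 prove the lower and the upper bound. In Sect. 5 we compute $\kappa$; this section can be read directly after Definition 3. Section 6 concludes.

### 1.1 Faces of the dual region and their relaxations

Column vectors carry the norm $|x|^2=x^\top\Sigma^{-1}x$, with inner product $\langle\cdot,\cdot\rangle$. Row vectors carry the dual norm $|k|_*^2=k\Sigma k^\top$. Distances, orthogonality and closed balls $\mathbb B(s,R)$ refer to these norms. Positive constants $c,C$ may change from line to line, but do not depend on $\sigma$ or on the points and directions considered. We always take $\sigma\ge2$.

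Let $f$ be the density of $N(0,\sigma^2\Sigma)$ and put $P:=v*f$. Since $Q_\sigma(z)=P(\mu-z)$, we may work with $P$.

Adding continuous surplus variables turns the constraints into $Ay=s$, where $A=[W,-I]$. Let $a_j$ be the columns of $A$, $q_j$ their costs, and $\mathcal I$ the index set of the integer variables. The dual region $\Lambda:=\{\lambda:\lambda a_j\le q_j\text{ for all }j\}$ is a non-empty polytope. Faces are always non-empty, and $\Lambda$ is one of them. For a face $F$ we use the following notation.

- $h_F(x):=\max_{\lambda\in F}\lambda x$, and $F^x$ is the face where this maximum is attained. We put $h:=h_\Lambda$.
- $J(F):=\{j:\lambda a_j=q_j\text{ for all }\lambda\in F\}$ and $b_F:=\sum_{j\in J(F)}a_j$, so that $\Lambda^{b_F}=F$.
- $N_F$, $M_F$ and $L_F$ are the cone, the subspace and the lattice generated by $\{a_j:j\in J(F)\}$.
- $E_F:=\operatorname{span}(F-F)$, which is the annihilator of $M_F$.

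Recall from [16] that $N_F=\{x:F\subset\Lambda^x\}$. Its relative interior is $\{x:\Lambda^x=F\}$, and its relative boundary is the union of the cones $N_G$ with $G\supsetneq F$.

**Definition 1** For a face $F$, let
$$v_F(s):=\min\{qy: Ay=s,\ y_j\ge0\ (j\notin J(F)),\ y_j\in\mathbb Z\ (j\in\mathcal I)\}.$$

These are Gomory relaxations [5] in the extended form of Wolsey [15]. They are lower semicontinuous [1], and the LP-relaxation of $v_F$ has value $h_F$. The next two lemmas follow from standard sensitivity results.

**Lemma 1** *Let $F$ be a face.*

(i) *$v_F-h_F$ is bounded. Hence $|v_F(s+x)-v_F(s)|\le C(1+|x|)$.*

(ii) *$v_F(s+a_j)\le v_F(s)+q_j$ for all $j$, with equality if $j\in J(F)$. If $j\in J(F)\setminus\mathcal I$, then $v_F(s+ta_j)=v_F(s)+tq_j$ for all $t\in\mathbb R$.*

**Lemma 2** *We have $v_\Lambda=v$, and the following hold for $R\ge1$.*

(i) *There is a constant $C_0$ such that every ball $\mathbb B(s,C_0R)$ contains a point $x$ with $v_G=v_{G^x}$ on $\mathbb B(s,R)$ for all faces $G$.*

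(ii) *Let $\lambda$ be a vertex, $b\in N_\lambda$ and $F=\Lambda^b$. There is a constant $C_b$ such that $v=v_F$ on $\mathbb B(x+tb,R)$ whenever $x\in N_\lambda$ and $t\ge C_bR$.*

Both lemmas are proved in the Appendix.

## 2 Periodic functions of faces

Let $U_j$ be independent and uniform on $[-1/2,1/2]$, and let $\beta_F$ be the distribution of $\sum_{j\in J(F)}U_ja_j$. Write $\Delta_j^2u(s):=u(s+a_j)-2u(s)+u(s-a_j)$.

**Definition 2** For a face $F$, let
$$\bar v_F:=v_F*\beta_F,\qquad \psi_F:=v_F-\bar v_F,\qquad D_F:=\prod_{j:\,a_j\notin M_F}\Delta_j^2,\qquad \varphi_F:=D_F\psi_F .$$
If $F$ is a vertex, $D_F$ is the identity.

**Lemma 3** *Let $F$ be a face and $\lambda\in F$.*

(i) *$\bar v_F(s+x)=\bar v_F(s)+\lambda x$ for $x\in M_F$.*

(ii) *$\psi_F$ is bounded and $L_F$-periodic, with mean zero on every translate of $M_F$. In particular, $\psi_F*\beta_F=0$.*

(iii) *$D_Fv_F$ and $\varphi_F$ vanish at all points farther than $C$ from $M_F$.*

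*Proof* By Lemma 1, the function $v_F(s)-\lambda s$ is $L_F$-periodic. The distribution $\beta_F$ has mean zero. It is uniform modulo $L_F$, because it is the image of Haar measure under the surjection $\mathbb R^{J(F)}/\mathbb Z^{J(F)}\to M_F/L_F$. Together with Lemma 1(i), this gives (i) and (ii).

For (iii), apply Lemma 2(i) with $R=1+\sum_j|a_j|$. If $\operatorname{dist}(s,M_F)>C_0R$, then $x\notin M_F$, so $G=F^x$ is a proper face of $F$. Some $j\in J(G)$ then has $a_j\notin M_F$, and $\Delta_j^2v_G=0$. Thus $D_Fv_F(s)=D_Fv_G(s)=0$. Finally, $\varphi_F=D_Fv_F-(D_Fv_F)*\beta_F$. □

The set $L_F^*:=\{k:kx\in\mathbb Z\text{ for all }x\in L_F\}$ is a locally finite union of translates of $E_F$. By Lemma 3, the Fourier transform
$$\hat\varphi_F(k):=\int_{\mathbb R^m/L_F}\varphi_F(s)e^{-2\pi\mathrm iks}\,ds,\qquad k\in L_F^*,$$
is real analytic on each translate and vanishes on $E_F$.

**Definition 3** The *lowest frequency* and the *exponent* of the model are
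$$\rho:=\inf\{|k|_*:\ F\text{ a face},\ k\in L_F^*,\ \hat\varphi_F(k)\ne0\},\qquad \kappa:=2\pi^2\rho^2 .$$

If $\rho=\infty$, then the next lemma and the upper bounds of Sect. 4 are to be read with an arbitrary finite positive number in place of $\rho$.

The operator $D_F$ annihilates some frequencies. The following proof shows that these reappear at smaller faces, so that Definition 3 misses none of them.

**Lemma 4** *For every face $F$, we have $\|\nabla^2(\psi_F*f)\|_\infty\le\sigma^Ce^{-\kappa\sigma^2}$.*

*Proof* We first show, by induction on $\dim F$, that the distributional Fourier transform of $v_F$ vanishes on $O_F:=\{|k|_*<\rho\}\setminus E_F$. Let $\chi$ be a Schwartz function whose transform has compact support in $O_F$. We must show that $u:=v_F*\chi$ is zero.

By Lemma 3(i), the transform of $\bar v_F$ is supported in $E_F$, so $\bar v_F*\chi=0$. The function $\varphi_F*\chi$ is integrable on $\mathbb R^m/L_F$, and its transform $\hat\varphi_F\hat\chi$ is zero by the definition of $\rho$. Hence $D_Fu=0$. This settles the case of a vertex.

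Now let $\dim F\ge1$. By induction, $v_G*\chi=0$ for all $G\subsetneq F$, because $O_F\subset O_G$. If $\operatorname{dist}(s,M_F)>C_0R$, then Lemma 2(i) gives such a face $G$ with $v_F=v_G$ on $\mathbb B(s,R)$. Therefore
$$|u(s)|=|((v_F-v_G)*\chi)(s)|\le C\int_{|x|>R}(1+|x|)\,|\chi(x)|\,dx .$$
So $u(s)\to0$ as $\operatorname{dist}(s,M_F)\to\infty$. Each factor of $D_F$ preserves the class of functions with this property. It is also injective on that class, since an affine sequence tending to zero is zero. Thus $u=0$.

It follows that the transform of $\psi_F$ vanishes on $O_F$. It also vanishes near $E_F$, because $\psi_F*\beta_F=0$ and $\hat\beta_F=1$ on $E_F$. Hence it is supported in $\{|k|_*\ge\rho\}$.

Fix a smooth function $\zeta$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For every multi-index $\alpha$ of order two, $\partial^\alpha(\psi_F*f)=\psi_F*\theta$, where
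$$\hat\theta(k)=(2\pi\mathrm ik)^\alpha\, e^{-2\pi^2\sigma^2|k|_*^2}\,\zeta\big(\sigma^2(|k|_*^2-\rho^2)\big).$$
All derivatives of $\hat\theta$ up to order $m+1$ have $L^1$-norm at most $\sigma^Ce^{-\kappa\sigma^2}$. Thus $|\theta(x)|\le\sigma^Ce^{-\kappa\sigma^2}(1+|x|)^{-m-1}$, and the claim follows since $\psi_F$ is bounded. □

## 3 A lower bound for every convex approximation

Far out in the cone $N_F$, the function $P$ is affine plus periodic along $M_F$. A convex function cannot follow this oscillation. The same obstruction, in one dimension, underlies Theorem 7 of [13].

**Lemma 5** *For every face $F$, we have $\|\psi_F*f\|_\infty\le2\delta(\sigma)$.*

*Proof* For every convex combination,
$$P\Big(\sum_i\alpha_ix_i\Big)\le\sum_i\alpha_iP(x_i)+2\delta(\sigma).\tag{2}$$
By Lemmas 1(ii) and 2(ii), $v(s+tb_F)-th(b_F)=v_F(s)$ for all sufficiently large integers $t$. The left-hand side is bounded in absolute value by $C(1+|s|)$. Dominated convergence gives $P(x+tb_F)-th(b_F)\to(v_F*f)(x)$, so (2) holds for $v_F*f$ as well.

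Put $\Psi:=\psi_F*f$ and let $x'\in x+M_F$. The point $x$ is a convex combination of points of $x'+L_F$, and $\bar v_F*f$ is affine on $x+M_F$. Hence $\Psi(x)\le\Psi(x')+2\delta(\sigma)$. By symmetry, $|\Psi(x)-\Psi(x')|\le2\delta(\sigma)$. Averaging over $x'$ proves the claim. □

**Proposition 1** *If $\kappa<\infty$, then $\delta(\sigma)\ge\sigma^{-C}e^{-\kappa\sigma^2}$ for all large $\sigma$.*

*Proof* If $\hat\varphi_F$ is not identically zero on a translate of $E_F$, then it is non-zero on a dense subset of that translate. Hence $\rho=|k_0|_*$, where $k_0$ is the shortest vector of one such translate, for some face $F$.

An analytic function that is not identically zero vanishes to finite order. So this translate contains a point $k$ with $|k-k_0|_*\le1/\sigma$ and $|\hat\varphi_F(k)|\ge\sigma^{-C}$. By orthogonality, $|k|_*^2\le\rho^2+\sigma^{-2}$. Moreover,
$$|\hat\varphi_F(k)|\,e^{-2\pi^2\sigma^2|k|_*^2}\le\int_{\mathbb R^m/L_F}|\varphi_F*f|\le C\sigma^{3m}\delta(\sigma)+Ce^{-c\sigma^4}.$$
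For the last inequality, split the integral at distance $\sigma^3$ from $M_F$. On the near part use $\varphi_F*f=D_F(\psi_F*f)$ and Lemma 5. On the far part use Lemma 3(iii) and the normal tail bound. The left-hand side is at least $\sigma^{-C}e^{-\kappa\sigma^2}$, so the term $Ce^{-c\sigma^4}$ can be absorbed. □

## 4 A matching upper bound

We bound the Hessian of $P$ from below. To this end we write $f=\beta*g+r$ with a fixed smoothing density $\beta$, so that
$$P=V*g+v*r,\qquad V:=v*\beta .\tag{3}$$
Section 4.1 constructs this decomposition. Section 4.2 bounds the curvature of the first term from below. Section 4.3 shows that this curvature dominates that of the second term, apart from the oscillations estimated in Lemma 4.

For a symmetric matrix $H$ we write $H[u,u']:=u^\top Hu'$. The width $w_F(u):=h_F(u)+h_F(-u)$ is a seminorm with kernel $M_F$, so it is comparable to $\operatorname{dist}(u,M_F)$.

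### 4.1 Smoothing along the columns

Averaging over a unit interval makes simple integer recourse convex [7]. We average along all columns of $A$, as in a box spline [2]. We do so twice, the second time over long segments. Convexity of value functions over long steps is also the subject of [10].

**Lemma 6** *There is a smooth, compactly supported density $\beta$, independent of $\sigma$, such that $\psi_F*\beta=0$ for all faces $F$, and such that $H:=\nabla^2V$ has the following properties.*

(i) *$H$ is bounded, and $H(s)[a_j,a_j]\ge0$ for all $s$ and $j$.*

(ii) *For each $s$ there is a face $F$ with $\operatorname{dist}(s,N_F)\le C$ and $H(s)u=0$ for all $u\in M_F$.*

(iii) *For each edge $e$ of $\Lambda$ there is a point $y_e$ such that $H(s)[u,u]\ge c\,w_e(u)^2$ for all $u$ and all $s\in y_e+N_e+\mathbb B(0,c)$.*

*Proof* Let $\beta_0$ be the convolution of the distribution of $\sum_jU_ja_j$ with a fixed smooth, compactly supported density. The derivative of $v_F*\beta_0$ in direction $a_j$ is an average of differences $v_F(\cdot+a_j)-v_F(\cdot)$. By Lemma 1(ii),
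$$\nabla(v_F*\beta_0)(s)\in F\quad\text{for all }s.\tag{4}$$
Put $V_0:=v*\beta_0$. Lemma 2(i) and (4) show that $\nabla V_0(s)\in\Lambda^x$ for some $x$ with $|x-s|\le C$. Likewise, $\nabla V_0(s+\ell a_j)\in\Lambda^{x'}$ for some $x'$ with $|x'-s-\ell a_j|\le C$.

For vertices $\lambda\in\Lambda^x$ and $\lambda'\in\Lambda^{x'}$ we have $(\lambda'-\lambda)(x'-x)\ge0$, and hence $\ell(\lambda'-\lambda)a_j\ge-C$. There are finitely many pairs of vertices, so a sufficiently large fixed $\ell$ forces $(\lambda'-\lambda)a_j\ge0$. Consequently,
$$\big(\nabla V_0(s+\ell a_j)-\nabla V_0(s)\big)a_j\ge0\quad\text{for all }s,j.\tag{5}$$

Let $\beta$ be the convolution of $\beta_0$ with the distribution of $\ell\sum_jU_ja_j$. Each $\beta_F$ is a convolution factor of $\beta$, so $\psi_F*\beta=0$. The number $\ell H(s)[a_j,a_j]$ is an average of the quantities in (5), and $H$ is bounded by Lemma 1(i). This proves (i). Property (4) persists for $\beta$, and with Lemma 2(i) it gives (ii).

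Finally, let $e=[\lambda,\lambda']$ be an edge. By (4), $(v_e*\beta)(s)=\lambda s+\theta((\lambda'-\lambda)s)$ for a smooth function $\theta$. As $\theta(t)-t^+$ is bounded, $\theta$ is not concave, so $\theta''\ge c$ on some interval. Choose $y$ such that $(\lambda'-\lambda)y$ is the center of this interval, and put $y_e:=y+tb_e$. For large fixed $t$, Lemma 2(ii) gives $V=v_e*\beta$ on $y_e+N_e+\mathbb B(0,1)$. This proves (iii). □

Fix $K>0$ with $K^2/2>\kappa$, and define
$$\eta(t):=f(0)\cdot\begin{cases}\exp(-t^2/(2\sigma^2)),&0\le t\le K\sigma^2,\\ \exp(K^2\sigma^2/2-Kt),&t\ge K\sigma^2.\end{cases}$$
Then $f(x)\le\eta(|x|)$, with equality on $\mathbb B(0,K\sigma^2)$. The function $\log\eta(|x|)$ is $K$-Lipschitz, and its gradient is $\sigma^{-2}$-Lipschitz. By the choice of $K$, for each fixed $R$,
$$\int_{|x|\ge K\sigma^2-R}(1+|x|)^3\,\eta(|x|)\,dx\le Ce^{-\kappa\sigma^2}.\tag{6}$$

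**Lemma 7** *For large $\sigma$ there is a function $g$ that vanishes outside $\mathbb B(0,K\sigma^2)$ and satisfies $cf\le g\le Cf$ on this ball, such that $r:=f-\beta*g$ satisfies*
$$\int_{|x|\ge d-C_0}(1+|x|)\,\|\nabla^2r(x)\|\,dx\le C\sigma^{-2}\eta(d)+Ce^{-\kappa\sigma^2}\qquad\text{for all }d\ge0.\tag{7}$$

*Proof* Put $\varepsilon:=\sigma^{-2}$, and let $Y$ have density $\beta$, with $|Y|\le R$. For a smooth function $p$, the convolution of $f(x)p(\varepsilon x)$ with $\beta$ equals $f(x)(T_\varepsilon p)(\varepsilon x)$, where
$$T_\varepsilon p(y):=\mathbb E\big[e^{\langle y,Y\rangle-\varepsilon|Y|^2/2}\,p(y-\varepsilon Y)\big].$$
This expression is smooth in $(\varepsilon,y)$, and $T_0$ is multiplication by the positive function $\mathbb Ee^{\langle y,Y\rangle}$.

Take $p=\sum_{i=0}^{m+1}\varepsilon^ip_i$ with $p_0:=1/\mathbb Ee^{\langle y,Y\rangle}$. The Taylor coefficient of $\varepsilon^i$ in $T_\varepsilon p$ is $T_0p_i$ plus terms involving only $p_0,\dots,p_{i-1}$. We can therefore choose smooth functions $p_1,\dots,p_{m+1}$ recursively, so that $T_\varepsilon p=1+O(\varepsilon^{m+2})$ in the $C^2$-norm on $\mathbb B(0,K)$.

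Set $g(x):=f(x)p(\varepsilon x)$ on $\mathbb B(0,K\sigma^2)$. For small $\varepsilon$ we have $cf\le g\le Cf$ there. If $|x|<K\sigma^2-R$, then $\|\nabla^2r(x)\|\le C\sigma^{-2m-4}f(x)$. On this region the integral of $1+|x|$ is $O(\sigma^{2m+2})$, and $f(x)\le C\eta(d)$ whenever $|x|\ge d-C_0$. This gives the first term in (7).

Elsewhere, the identity $\nabla^2r=\nabla^2f-(\nabla^2\beta)*g$ gives $\|\nabla^2r(x)\|\le C(1+|x|)^2\eta(|x|)$, and (6) applies. □

### 4.2 Weights of normal cones

Fix a point $z$ and a direction $u$. Define
$$\gamma(S):=\int_S\eta(|x-z|)\,dx,\qquad \gamma_F:=\gamma\big(N_F+\mathbb B(0,1)\big),\qquad \mathcal E:=\sum_F\gamma_F\,w_F(u)^2 .$$
A fixed translation changes $\gamma$ by at most a constant factor. Covering one ball by finitely many translates of another, we obtain for each fixed $y$ and $R>0$
$$c\,\gamma_F\le\gamma\big(y+N_F+\mathbb B(0,R)\big)\le C\,\gamma_F .\tag{8}$$

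The next lemma is what allows $K$ to be large. However steep the density is, it does not decrease, to first order, in at least one of the directions leading from $N_F$ into an adjacent larger cone.

**Lemma 8** *For a face $F$ with $\dim F\ge1$, let $\Gamma_F$ be the maximum of $\gamma_{G'}$ over all facets $G'$ of all faces $G\supset F$. Then $\gamma_F/\Gamma_F\to0$ as $\sigma\to\infty$, uniformly in $z$.*

*Proof* The outer facet normals of a polytope admit a linear dependence with positive coefficients. So for the facets $F'$ of $F$ we can choose vectors $n_{F'}\in N_{F'}+M_F$ with
$$\sum_{F'}n_{F'}=0,\qquad \operatorname{dist}(n_{F'},M_F)>2 .$$
Fix a positive integer $L$. Let $N^\circ$ consist of the points of $N_F$ at distance more than $R_L$ from every $N_G$ with $G\supsetneq F$. For a sufficiently large constant $R_L$, we have $N^\circ+in_{F'}\subset N_{F'}$ for $i=1,\dots,L$. Put $S:=N^\circ+\mathbb B(0,1)$. For each $F'$, the $L$ sets $S+in_{F'}$ are disjoint subsets of $N_{F'}+\mathbb B(0,1)$.

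At any point $x$, the function $\log\eta(|x-z|)$ has a non-negative derivative in one of the directions $n_{F'}$, since these sum to zero. Its gradient is $\sigma^{-2}$-Lipschitz. For this $F'$ and large $\sigma$, it follows that
$$\eta(|x+in_{F'}-z|)\ge\tfrac12\,\eta(|x-z|),\qquad i=1,\dots,L .$$
Summing over $i$ and integrating over $S$ gives $\gamma(S)\le(2/L)\sum_{F'}\gamma_{F'}$. The rest of $N_F+\mathbb B(0,1)$ lies within distance $R_L+1$ of some $N_G$ with $G\supsetneq F$. By (8),
$$\gamma_F\le\frac2L\sum_{F'}\gamma_{F'}+C_L\sum_{G\supsetneq F}\gamma_G .$$
Now use downward induction on $\dim F$; the last sum is empty for $F=\Lambda$. Since $\Gamma_G\le\Gamma_F$, we get $\limsup_{\sigma}\sup_z\gamma_F/\Gamma_F\le C/L$, and $L$ is arbitrary. □

**Lemma 9** *For large $\sigma$, we have $\nabla^2(V*g)(z)[u,u]\ge c\,\mathcal E-Ce^{-\kappa\sigma^2}|u|^2$.*

*Proof* Let $\tilde g$ equal $g$ on $\mathbb B(0,K\sigma^2)$ and $\eta(|\cdot|)$ elsewhere, so that $\tilde g$ is comparable to $\eta(|\cdot|)$ everywhere. By (6), it suffices to prove
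$$\int H(x)[u,u]\,\tilde g(z-x)\,dx\ge c\,\mathcal E .$$

By Lemma 6(iii) and (8), the positive part of the integrand contributes at least $c\gamma_ew_e(u)^2$, for every edge $e$. The graph of a polytope is connected, so $w_F\le\sum_{e\subset F}w_e$. Also $\gamma_F\le\gamma_e$ for $e\subset F$. Hence the positive part contributes at least $c\,\mathcal E$.

For the negative part, let $\varepsilon>0$, and consider the points $x$ to which Lemma 6(ii) assigns a given face $F$. If $F$ is a vertex, then $H(x)=0$. Otherwise, for large $\sigma$, Lemma 8 provides a face $G\supset F$ with a facet $G'$ such that $\gamma_F\le\varepsilon\gamma_{G'}$. Write $u=u_1+u_2$ with $u_1\in M_{G'}$ and $|u_2|\le Cw_{G'}(u)$.

We have $M_{G'}=M_G+\mathbb Ra_j$ for some $j$, and $M_G\subset M_F$. So Lemma 6(i) and (ii) give $H(x)[u_1,u_1]\ge0$. Therefore
$$H(x)[u,u]\ge2H(x)[u,u_2]-H(x)[u_2,u_2]\ge-C\big(w_F(u)w_{G'}(u)+w_{G'}(u)^2\big).$$
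By (8), the negative part at these points contributes at most
$$C\gamma_F\big(w_F(u)w_{G'}(u)+w_{G'}(u)^2\big)\le C(\sqrt\varepsilon+\varepsilon)\,\mathcal E .$$
The constant $C$ does not depend on $\varepsilon$. Summing over $F$ and choosing $\varepsilon$ small finishes the proof. □

### 4.3 Inclusion-exclusion over faces

To treat $v*r$, we express $v$ on a ball through the faces whose normal cones meet that ball. The formula is a localized form of the Euler-type relations of Shephard [14].

Its proof uses the Euler characteristic $\chi$ of semialgebraic sets [4, Ch. 4]. This invariant is finitely additive, and it equals $(-1)^d$ on non-empty relatively open convex sets of dimension $d$. If all fibers of a semialgebraic map have characteristic zero, then so has its domain.

**Lemma 10** *Let $O$ be an open ball or $\mathbb R^m$, and let $\mathcal K(O):=\{F:N_F\cap O\ne\emptyset\}$. If $\mathbb B(s,C_0)\subset O$, then*
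$$v(s)=\sum_{F\in\mathcal K(O)}\ \sum_{G\subset F}(-1)^{\dim F+\dim G}\,v_G(s).\tag{9}$$

*Proof* We first prove an identity that holds for any polytope $\Lambda$. For $x\in O$ and every face $G$,
$$\sum_{F\in\mathcal K(O):\,F^{-x}=G}(-1)^{\dim F}=\begin{cases}(-1)^{\dim G},&G\subset\Lambda^x,\\0,&\text{otherwise.}\end{cases}\tag{10}$$
Both sides vanish unless $x\in M_G$, so assume that $x\in M_G$ and fix $\lambda\in G$. The left-hand side equals $(-1)^m\chi(Z)$, where $Z:=\{y\in O:(\Lambda^y)^{-x}=G\}$. The set $Z$ consists of those $y\in O\cap M_G$ that satisfy, for each vertex $\lambda'\notin G$,
$$(\lambda-\lambda')y\ge0\ \text{ if }\lambda'x>\lambda x,\qquad(\lambda-\lambda')y>0\ \text{ if }\lambda'x\le\lambda x .$$

If $G\subset\Lambda^x$, all these inequalities are strict. Then $Z$ is the non-empty intersection of $O$ with the relative interior of $N_G$, and (10) holds.

Otherwise there is at least one weak inequality. The point $x$ violates all weak inequalities, and it satisfies the strict ones at least with equality. Hence every ray in $M_G$ starting at $x$ meets $Z$ in the empty set or in an interval $[t_0,t_1)$ with $0<t_0<t_1\le\infty$. Both have characteristic zero, so $\chi(Z)=0$. This proves (10).

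Now put $t(F):=v_F(s)$ and $t'(F):=\sum_{G\subset F}(-1)^{\dim G}t(G)$. By Lemma 2(i), some $x\in O$ satisfies $t(F)=t(F^x)$ for all $F$. Applying (10) to the polytope $F$, the set $\mathbb R^m$ and the point $-x$ yields $t'(F)=t'(F^{-x})$. Applying (10) again, the right-hand side of (9) becomes
$$\sum_{F\in\mathcal K(O)}(-1)^{\dim F}t'(F^{-x})=\sum_{G\subset\Lambda^x}(-1)^{\dim G}t'(G)=t(\Lambda^x)=v(s).$$
The second equality is Euler's relation: $\sum_{G:\,F\subset G\subset\Lambda^x}(-1)^{\dim G}=0$ for every $F\subsetneq\Lambda^x$. □

**Lemma 11** *For large $\sigma$, we have $|\nabla^2(v*r)(z)[u,u]|\le C\sigma^{-2}\mathcal E+\sigma^Ce^{-\kappa\sigma^2}|u|^2$.*

*Proof* Let $0=d_0<\dots<d_N$ be the distinct values of $\operatorname{dist}(z,N_F)$, and put $d_{N+1}:=\infty$. Let $v^i$ be the right-hand side of (9) for the open ball of radius $d_{i+1}$ around $z$, and put $v^{-1}:=0$. Then $v=\sum_{i=0}^N\Theta_i$, where $\Theta_i:=v^i-v^{i-1}$.

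The family $\mathcal K_i:=\{F:\operatorname{dist}(z,N_F)\le d_i\}$ is closed under taking faces. So $\Theta_i$ is a linear combination of the functions $v_F$, $F\in\mathcal K_i$, with bounded coefficients. By Lemma 10, $\Theta_i(s)=0$ if $|s-z|<d_i-C_0$. With Lemma 1(i), this gives
$$|\Theta_i(z-x)-\Theta_i(z)|\le C(1+|x|)\,\mathbb 1_{\{|x|\ge d_i-C_0\}}.\tag{11}$$

Let $u_1$ be the orthogonal projection of $u$ onto $\bigcap_{F\in\mathcal K_i}M_F$, and put $u_2:=u-u_1$. Then $|u_2|\le C\max_{F\in\mathcal K_i}w_F(u)$. For $H_i:=\nabla^2(\Theta_i*r)(z)$ we have
$$H_i[u,u]=H_i[u_1,u+u_2]+H_i[u_2,u_2].$$

For $F\in\mathcal K_i$, the derivative of $\bar v_F*r$ in direction $u_1$ is constant. Moreover, $\psi_F*r=\psi_F*f$, since $\psi_F*\beta=0$. Thus Lemma 4 bounds the first term by $\sigma^Ce^{-\kappa\sigma^2}|u|^2$.

Since $\int\nabla^2r=0$, inequalities (7) and (11) bound the second term by
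$$C|u_2|^2\big(\sigma^{-2}\eta(d_i)+e^{-\kappa\sigma^2}\big).$$
For $F\in\mathcal K_i$, the set $N_F+\mathbb B(0,1)$ contains a unit ball whose center is within distance $d_i$ of $z$. Hence $\eta(d_i)\le C\gamma_F$, and so $|u_2|^2\eta(d_i)\le C\mathcal E$. Summing over $i$ proves the lemma. □

### 4.4 The exact exponent

Inserting Lemmas 9 and 11 into (3) gives the curvature bound.

**Proposition 2** *For large $\sigma$, the function $P+\frac\tau2|\cdot|^2$ is convex, where $\tau:=\sigma^Ce^{-\kappa\sigma^2}$.* □

The quadratic correction is unbounded. We therefore use it only on a ball, and extend the result to $\mathbb R^m$ by means of $h$.

**Theorem 1** *Let $W$ be rational, let $v$ be finite everywhere, and let $\omega\sim N(\mu,\sigma^2\Sigma)$ with $\Sigma$ positive definite. Let $\kappa$ be the exponent of Definition 3. If $\kappa<\infty$, then there are constants $C$ and $\sigma_0$, depending only on the model and on $\Sigma$, such that*
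$$\sigma^{-C}e^{-\kappa\sigma^2}\le\inf_{\hat Q\text{ convex}}\|Q_\sigma-\hat Q\|_\infty\le\sigma^{C}e^{-\kappa\sigma^2}\qquad\text{for all }\sigma\ge\sigma_0 .$$
*If $\kappa=\infty$, then the infimum is $O(e^{-t\sigma^2})$ for every $t>0$.*

*Proof* The lower bound is Proposition 1. For the upper bound, put $R:=(\sigma^3+1)\sum_j|a_j|$ and
$$\hat P(x):=\min_{|y|\le R}\Big\{P(y)+\frac\tau2|y|^2+h(x-y)\Big\}.$$
This function is convex by Proposition 2.

Lemma 1(ii) gives $P(y+a_j)\le P(y)+q_j$. Using this for the integer part of $t$ and Proposition 2 for its fractional part, we obtain
$$P(y+ta_j)\le P(y)+tq_j+\tau|a_j|^2/8,\qquad t\ge0 .$$
Write $x-y=\sum_jt_ja_j$ with an optimal LP solution $(t_j)$, and apply this inequality once for each column. It follows that $P(x)\le P(y)+h(x-y)+C\tau$ for all $x$ and $y$. Hence $\hat P\ge P-C\tau$.

Conversely, given $x$, choose a vertex $\lambda\in\Lambda^x$ and write $x=\sum_{j\in J(\lambda)}t_ja_j$ with $t_j\ge0$. Define
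$$n_j:=\lfloor(t_j-\sigma^3)^+\rfloor,\qquad y:=x-\sum_jn_ja_j,\qquad b:=\sum_{j:\,n_j>0}a_j,\qquad F:=\Lambda^b .$$
Then $|y|\le R$, both $x$ and $y$ lie in $\sigma^3b+N_\lambda$, and $j\in J(F)$ whenever $n_j>0$. Only finitely many vectors $b$ can occur. So Lemmas 2(ii) and 1(ii) give
$$v(x+s)=v(y+s)+\sum_jn_jq_j=v(y+s)+h(x-y)\qquad\text{for }|s|\le c\sigma^3 .$$
For other $s$, the two sides differ by at most $C(1+|s|)$. Integrating against $f$ yields $P(y)+h(x-y)\le P(x)+Ce^{-c\sigma^4}$. Thus $\hat P\le P+\tau R^2/2+Ce^{-c\sigma^4}$, which completes the upper bound. If $\kappa=\infty$, the argument applies with every finite value of $\rho$. □

**Remark 1** The function $\hat P$ shows that the lower bound cannot be improved. It is defined in terms of $P$ itself, and we do not claim that it is easy to evaluate.

## 5 Computing the exponent

### 5.1 Mixed-integer recourse

The exponent has a lower bound that involves neither the costs, nor the continuous columns, nor any subdeterminant.

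**Proposition 3** *Under the assumptions of Theorem 1,*
$$\kappa\ge\frac{2\pi^2}{\max_{j\in\mathcal I}a_j^\top\Sigma^{-1}a_j}.$$

*Proof* Let $\hat\varphi_F(k)\ne0$. Then $k\notin E_F$, so $ka_j$ is a non-zero integer for some $j\in J(F)$. By Lemma 1(ii), $\varphi_F$ is constant along every column $a_i$ with $i\in J(F)\setminus\mathcal I$, which forces $ka_i=0$ for these columns. Hence $j\in\mathcal I$, and $1\le|k|_*|a_j|$. □

Example 2 below attains this bound for every $m\ge2$ and every $\Sigma$.

### 5.2 Totally unimodular integer recourse

From now on $W$ is TU and all recourse variables are integer, as in [13]. Then $v(s)=h(\lceil s\rceil)$. We put $\lambda_i^*:=\max_{\lambda\in\Lambda}\lambda_i$, and write $e_i$ for the unit vectors and $\mathbf 1$ for the all-one column.

**Definition 4** A face $F$ with $\dim F\ge1$ is *essential* if $D_Fh_F$ is not identically zero on $\mathbb Z^m$. For such a face, let $Z_F$ be the set of row vectors $l\in\mathbb Z^m\setminus E_F$ with $l_i=0$ whenever $\lambda_i$ is constant on $F$.

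**Theorem 2** *For a TU integer recourse model with finite value function and $\Lambda\ne\{0\}$,*
$$\kappa=2\pi^2\min\Big\{\min_{i:\,\lambda_i^*>0}\Sigma_{ii},\ \ \min_{F\text{ essential}}\ \min_{k\in Z_F+E_F}k\Sigma k^\top\Big\}.$$

*Proof* We saw in Lemma 5 that $v_F(s)=v(s+tb_F)-th(b_F)$ for large integers $t$. Since $b_F$ is integral, $v_F(s)=h_F(\lceil s\rceil)$. Total unimodularity gives $L_F=\mathbb Z^m\cap M_F$, and hence $L_F^*=\mathbb Z^m+E_F$.

For a vertex $\lambda$ we obtain $\varphi_\lambda(s)=\sum_i\lambda_i(\lceil s_i\rceil-s_i-\frac12)$, a combination of the sawtooth functions of [13]. Its frequencies are the non-zero integer multiples of those $e_i^\top$ for which $\lambda_i\ne0$. This gives the first term.

Let $\dim F\ge1$, and let $k=l+\xi$ with $l\in\mathbb Z^m\setminus E_F$ and $\xi\in E_F$. The function $D_F\bar v_F$ is constant along $M_F$, so it does not contribute to $\hat\varphi_F(k)$. Integrating $D_Fv_F$ over the unit cubes on which it is constant, we find
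$$\hat\varphi_F(k)=\Big(\sum_{n\in\mathbb Z^m/L_F}D_Fh_F(n)\,e^{-2\pi\mathrm i\xi n}\Big)\prod_{i=1}^m\int_{-1}^0e^{-2\pi\mathrm ik_it}\,dt .$$
The sum is finite by Lemma 3(iii). Distinct classes $n$ define distinct characters of $E_F$, so the sum is a non-zero function of $\xi$ exactly when $F$ is essential.

The $i$-th integral vanishes exactly when $k_i\in\mathbb Z\setminus\{0\}$. It therefore vanishes on all of $l+E_F$ exactly when $\lambda_i$ is constant on $F$ and $l_i\ne0$. By analyticity, $\hat\varphi_F$ is non-zero on a dense subset of $l+E_F$ if $F$ is essential and $l\in Z_F$. Otherwise it is zero there. □

Whether a face is essential is thus decided by finitely many values of $h_F$. Often its shape suffices.

**Lemma 12** *Every face that is a pyramid, in particular every simplex of positive dimension, is essential. A face that is a Minkowski sum of polytopes of lower dimension is not.*

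*Proof* Let $F$ be a pyramid with apex $\lambda$ and base $F'$, and choose $j\in J(F')$ with $a_j\notin M_F$. The function $h_F(s+a_j)-h_F(s)-q_j$ is not identically zero on $\mathbb Z^m$. It is supported in the full-dimensional cone $\{s:\lambda\in F^s\}$, whose lineality space is $M_F$.

A first difference in a direction outside $M_F$ preserves the class of functions supported in a translate of this cone. It is injective on that class, because every line in such a direction leaves the cone. Up to a shift, $D_Fh_F$ arises from the function above by such differences, so it is not identically zero.

Next, let $F$ have a Minkowski summand $F_1$ of lower dimension. Choose $x\notin M_F$ such that $\lambda x$ is constant on $F_1$. Then $F^x$ is a proper face of $F$ containing a translate of $F_1$. Any $j\in J(F^x)$ with $a_j\notin M_F$ gives $\Delta_j^2h_{F_1}=0$. Support functions add under Minkowski sums, which proves the second claim. □

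**Example 1** For simple integer recourse with $q>0$, the region $\Lambda$ is a box. Only its edges are essential, and for these $Z_F$ is empty. Thus $\kappa=2\pi^2\min_i\Sigma_{ii}$.

**Example 2** Let $m\ge2$, $W=\mathbf 1$ and $q=1$, so that $v(s)=\max_i\lceil s_i\rceil^+$. The facet $F=\{\lambda\ge0:\lambda\mathbf 1=1\}$ is a simplex, and $e_1^\top\in Z_F$. Minimizing $k\Sigma k^\top$ subject to $k\mathbf 1=1$ gives an upper bound on $\kappa$ that meets Proposition 3. Hence
$$\kappa=\frac{2\pi^2}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
For $\Sigma=I$ this is $2\pi^2/m$. The error bound of [13] is the same for this model as for Example 1 with unit costs, because $\lambda_i^*=1$ in both. Their optimal exponents differ by a factor $m$.

**Example 3** The exponent can depend on the costs. Let $m=3$, $\Sigma=I$, $W=[\mathbf 1,e_1,e_2]$ and $q=(t,1,1)$. For $0<t\le1$, the facet $\lambda\mathbf 1=t$ is a triangle, and $\kappa=2\pi^2/3$ as in Example 2.

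For $t\ge2$ this facet is a parallelogram, which is not essential. Suppose that $\hat\varphi_F(k)\ne0$ and $|k|_*<1$. Then $k_i=0$ whenever a column $\pm e_i$ is tight on $F$. So the column $\mathbf 1$ must be tight, with $|k\mathbf 1|\ge1$. Thus $F$ is a proper face of the parallelogram, which forces $k_1k_2=0$ and $|k|_*^2\ge1/2$. The edge of the parallelogram with $\lambda_2=0$ attains this value in Theorem 2. Hence $\kappa=\pi^2$.

## 6 Summary and conclusions

For a fixed mixed-integer recourse model with rational recourse matrix, finite value function and non-degenerate normal right-hand side, we have found the exact exponential rate at which the recourse function approaches the convex functions as the variance grows. When $\kappa$ is finite, as it is for every TU integer model with $\Lambda\neq\{0\}$, the error $O(1/\sigma)$ of the total variation bounds can be lowered to $e^{-\kappa\sigma^2}$ and no further, up to a power of $\sigma$. The obstruction is a periodic oscillation along the normal cone of a face of the dual region, and this face need not be a vertex.

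We have not determined the power of $\sigma$ in Theorem 1, nor the size of $\sigma_0$. It is also open whether the optimal exponent can be attained by an approximation that is as easy to optimize as a continuous recourse model.

## Appendix

We use the proximity theorem of Cook et al. [3] in its mixed-integer form. Consider a feasible mixed-integer program with a rational constraint matrix, whose LP-relaxation has an optimal solution $y^*$. Then the program has an optimal solution $y$ with $\|y-y^*\|_\infty\le C_p$, where $C_p$ depends only on the matrix. We choose one constant $C_p$ for all programs of Definition 1.

*Proof of Lemma 1* The program defining $v_F$ is feasible by complete recourse, and the dual of its LP-relaxation has feasible region $F$. So (i) follows from proximity. For (ii), increase $y_j$ by one. If $j\in J(F)$, then $y_j$ may also be decreased, and if moreover $j\notin\mathcal I$, it may be changed by any real amount. □

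*Proof of Lemma 2* Put $R_0:=C_p\sum_j|a_j|$. We claim that for faces $F\subset G$,
$$h_G=h_F\text{ on }\mathbb B(s,R_0)\quad\Longrightarrow\quad v_G(s)=v_F(s).\tag{12}$$
Take an optimal LP solution for $G$ with right-hand side $s-C_pb_F$, and add $C_p$ to each component in $J(F)$. The resulting vector $y^*$ has right-hand side $s$ and cost
$$h_F(s-C_pb_F)+C_p\sum_{j\in J(F)}q_j=h_F(s).$$
So $y^*$ is an optimal LP solution for $F$. By proximity, the program defining $v_F(s)$ has an optimal solution whose components in $J(F)\setminus J(G)$ are non-negative. This solution is feasible for $G$. Since $v_F\le v_G$, (12) follows. The same argument, with $F=\Lambda$ and the original program in place of that for $G$, gives $v=v_\Lambda$.

For (i), consider the finitely many polyhedral cones $\{x:\lambda\in G^x\}$, where $G$ is a face and $\lambda$ is a vertex of $G$. Hoffman's bound [6] implies that the distance to the intersection of any subfamily is at most $C$ times the largest distance to one of its members. Hence the cones that meet $\mathbb B(s,R+R_0)$ have a common point $x$ with $|x-s|\le C_0R$. Every vertex of $G$ that is optimal somewhere on that ball lies in $G^x$. So $h_G=h_{G^x}$ on the ball, and (12) applies.

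For (ii), let $\lambda'\notin F$ be a vertex and let $|s|\le R+R_0$. Then $(\lambda-\lambda')b>0$, and
$$(\lambda-\lambda')(x+tb+s)\ge t(\lambda-\lambda')b-C(R+R_0)>0$$
for $t\ge C_bR$, if $C_b$ is large enough. Thus $h=h_F$ on $\mathbb B(x+tb,R+R_0)$, and (12) applies again. □
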